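# Capacity of Ideal Resistive Random-Access Memory With Random Selector Failures and Sneak Paths of All Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N\times N$ resistive random-access memory (ReRAM) array whose selectors fail independently with probability $p$, at locations unknown to the encoder and the decoder. The read operation is binary and noiseless, and sneak paths of every length conduct. If $p\to0$ and $pN^2\to\infty$, the largest number of bits that can be stored with any fixed error probability in $(0,1)$ is $(\kappa+o(1))Np^{-1/2}\log_2(N\sqrt p)$, where $\kappa\approx1.0176$ is explicit. The converse holds for all codes, and sparse random arrays slightly above a percolation threshold attain it. We also obtain the order of the capacity for every $p$, both in this model and in its customary truncation to sneak paths of length three. The truncated capacity is not monotone in $p$. For fixed $p>0$ it is $\Theta(N^2)$ bits, whereas the untruncated capacity is $\Theta(N\log N)$ bits.

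## I. Introduction

A ReRAM crossbar stores one bit at each intersection of $N$ rows and $N$ columns. A cell in the low-resistance state (LRS) represents 1, and a cell in the high-resistance state represents 0. When a cell is read, current may bypass it along a *sneak path* (SP) of LRS cells, so that a stored 0 appears as a 1. Every SP crosses at least one cell in the reverse direction. A diode selector in each cell therefore removes all SPs, provided that no selector fails.

For the ideal binary read, the two extremes are well understood. Perfect selectors give $N^2$ bits. Without selectors, Sotiriadis [2] showed that only $(2+o(1))N\log_2N$ bits remain. Cassuto *et al.* [3] gave efficient codes for that case, and Rumsey *et al.* [4] treated multi-layer arrays.

Between the extremes, the standard model lets selectors fail at random [5]. Works [6], [7] derived achievable rates for independent and identically distributed (i.i.d.) inputs with Gaussian read noise. Song *et al.* [1] decomposed the channel with $K\ll N$ active failures into memoryless channels, and used the decomposition for finite-length analysis and code design. These analyses retain only SPs of length three, regarding longer ones as negligible. The recent code constructions of [8] make the same restriction. However, at a given device failure probability the number of failures grows with the array, and failures can then chain into long paths. To our knowledge, even the order of the capacity in this regime has not been determined.

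In this work we find the capacity of the ideal array to first order throughout the range $N^{-2}\ll p\ll1$, with a strong converse, and we find its order for all $p$. We also show that truncation to length three changes the answer qualitatively: a code can then use the SPs themselves to read the data.

The converse is the main difficulty, since a codeword can be an arbitrary bipartite graph. We first show that the readback array is essentially determined by the LRS cells that no SP bypasses. To count these cells, we relate them to the problem of recovering the failures from their row and column counts. This leads to a density evolution (DE) inequality on a nonhomogeneous tree, whose worst case we solve exactly.

Several tools are adapted from earlier work. Lemma 1 is in the spirit of the sampling lemma of Karger, Klein and Tarjan [9], and it uses the alternating-cycle description of uniquely restricted matchings [10]. The auxiliary inference problem resembles planted matching, whose threshold on random graphs was found by Ding *et al.* [11]. Here the host graph is arbitrary. We also use the area-theorem and pinning ideas of [12], [13], the monomer–dimer recursion and its correlation decay [14], [15], and the exploration of random digraphs as in [16]. The statements we need from these methods are proved below.

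Sec. II gives the model and the results. Sec. III reduces the converse to a bound on unbypassed cells, and Sec. IV proves that bound. Sec. V constructs the codes, and Sec. VI concludes. The appendix contains a technical lemma and the analysis of the truncated model.

## II. Coded ReRAM System Model and Main Results

We call rows and columns *lines*. A data array $x\in\{0,1\}^{N\times N}$ is identified with the bipartite graph on the $2N$ lines whose edges are the LRS cells. Each selector fails independently with probability $p$, independently of $x$.

Every edge $(m,n)$ gives a *forward arc* from row $m$ to column $n$. An edge with a failed selector also gives a *backward arc* from column $n$ to row $m$. The readback array $y$ is defined by
$$y_{m,n}=1\iff\text{there is a directed path from row }m\text{ to column }n .$$
In the *truncated model*, only paths of length one or three count. These are the SP conditions of [1].

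Our read model is the ideal one of [2]–[4]. In particular, an SP is indistinguishable from an LRS cell. The intermediate resistance level and the Gaussian noise of [1] are not modeled.

A code consists of $M$ arrays and a decoder that sees only $y$. It may depend on $N$ and $p$. Let $B(N,p,\varepsilon)$ be the largest $\log M$ for which the average error probability is at most $\varepsilon$. Let $B_3(N,p,\varepsilon)$ be the same quantity in the truncated model. Here $\log=\log_2$. We write
$$\mu=pN^2,\qquad d=p^{-1/2},\qquad L=N/d=\sqrt\mu,$$
and
$$\kappa=\max_{0<\theta<1}\,(1-\theta^2)\sqrt{\frac{-\ln(1-\theta)}{\theta}}\approx1.0176. \tag{1}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. If $p=p_N\to0$ and $pN^2\to\infty$, then*
$$B(N,p,\varepsilon)=(\kappa+o(1))\,\frac{N}{\sqrt p}\,\log\big(N\sqrt p\big).$$

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For large $N$, uniformly in $0\le p\le1$,*
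$$B(N,p,\varepsilon)=\Theta\!\left(\frac{N^2\log(2+\mu)}{\sqrt{1+\mu}}\right).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For large $N$, uniformly in $N^{-2}\le p\le1$,*
$$B_3(N,p,\varepsilon)=\Theta\!\left(N^2\mu^{-1/3}\log(1+\mu)+N\min\{\mu,N\}\right).$$

The implied constants depend only on $\varepsilon$. Thus $B_3$ falls to order $N^{7/4}(\log N)^{3/4}$ at $\mu\asymp(N\log N)^{3/4}$, and it returns to order $N^2$ once $\mu$ is of order $N$.

All our converses use one observation. Suppose that a set $\mathcal Y$ satisfies $\Pr(y\notin\mathcal Y\mid x)\le(1-\varepsilon)/2$ for every $x$. The probability of correct decoding is then at most $|\mathcal Y|/M+(1-\varepsilon)/2$. Hence
$$\log M\le\log|\mathcal Y|+\log\frac2{1-\varepsilon}. \tag{2}$$

## III. Output Decomposition and the Converse Bound

In Secs. III, IV and V-A we assume $d\to\infty$ and $L\to\infty$. The target is $\kappa Nd\log L$ bits. Note that $N\log N=o(Nd\log L)$ and $d^2=o(Nd)$. All estimates in the converse are uniform in $x$.

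An edge $(m,n)$ of a graph is *exposed* if its own forward arc is the only directed path from $m$ to $n$. This event does not depend on the edge's own selector. An exposed edge remains exposed when other edges or failures are removed.

A *cluster* is a strongly connected component with more than one line. A line belongs to a cluster exactly when it meets a failed edge.

### A. A Sampling Lemma

**Lemma 1.** *Let the edges of a bipartite graph with $n_1$ rows and $n_2$ columns fail independently with probability $0<p\le1/100$. There is a random edge set $T$ with the following properties.*

1. *For every edge $(m,n)$, some directed path from $m$ to $n$ has all its forward arcs in $T$. In particular, $T$ contains all exposed edges.*
2. *$E|T|\le20\big(\sqrt{n_1n_2/p}+n_1+n_2\big)+1/p$.*
3. *The expected number of clusters is at most $pE|T|$.*

*Proof.* Order the edges. Put $(m,n)$ in $T$ if no directed path from $m$ to $n$ uses only earlier edges. Property 1 follows by induction along the order.

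Let $S$ be the set of failed edges in $T$. Membership of an edge in $T$ is independent of its own failure, so $E|S|=pE|T|$. The earliest failed edge inside a cluster belongs to $S$. Indeed, an alternative path through earlier edges would stay in the cluster and would contain an earlier failed edge. This proves property 3.

Call an edge set *admissible* if it is contained in $S$ for some failure pattern. We claim that distinct admissible sets $S_1,S_2$ have distinct degree vectors.

Suppose otherwise. Orient $S_1\setminus S_2$ backward and $S_2\setminus S_1$ forward. Every line then has equal in-degree and out-degree, so there is a directed cycle. By symmetry, we may assume that its latest edge $(m,n)$ lies in $S_1$. The rest of the cycle is a path from $m$ to $n$ through earlier edges, with backward arcs in $S_1$. Under the failure pattern that produced $S_1$, this contradicts $(m,n)\in T$.

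Counting degree vectors now gives
$$\Pr(|S|\ge k)\le\binom{n_1+k-1}{k}\binom{n_2+k-1}{k}p^k\le\left(\frac{\mathrm e^2p(n_1+k)(n_2+k)}{k^2}\right)^k .$$
The right side is at most $2^{-k}$ when $k\ge k_0=20\big(\sqrt{pn_1n_2}+p(n_1+n_2)\big)$. Thus $E|S|\le k_0+1$, which proves property 2. ∎

### B. Decomposition of the Readback Array

We may write the failure set as $\Psi_1\cup\Psi_2$, where $\Psi_1,\Psi_2$ are independent failure sets of probability $p'=1-\sqrt{1-p}\in[p/2,p]$.

**Lemma 2.** *There is a random set $T_0\subseteq x$ with $E|T_0|=o(Nd)$ such that the following holds. Let $E\subseteq x$ contain $T_0$ and all exposed edges. Then $y_{m,n}=1$ if and only if $n$ can be reached from $m$ by forward arcs of $E$ and moves within clusters.*

*Proof.* By Lemma 1, the expected number of clusters formed by $\Psi_1$ is $O(L)$. Condition on $\Psi_1$, and consider the edges whose column lies in one of these clusters. Identify the columns within each cluster, and keep one edge from each class of parallel edges.

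Apply Lemma 1 to the resulting graph with failure set $\Psi_2$. By Jensen's inequality, the selected set has expected size
$$O\big(\sqrt{NL/p}+N+1/p\big)=O(N\sqrt d+d^2)=o(Nd).$$
Repeat this with rows in place of columns. Then repeat both constructions with $\Psi_1$ and $\Psi_2$ interchanged. Let $T_0$ be the union of the four selected sets.

Every backward arc is a move within a cluster. By construction, every forward arc that meets a cluster can be replaced by arcs of $T_0$ and moves within clusters. Finally, in a row-to-column path of length at least three, each forward arc is adjacent to a backward arc and therefore meets a cluster. Hence the forward arc of every nonexposed edge can also be replaced. The opposite implication holds because $E\subseteq x$. ∎

### C. Reduction to Locally Sparse Arrays

Call a graph $G$ on the $2N$ lines *$(D,\zeta)$-sparse* if its degrees are at most $Dd$ and the ends of each edge are joined by at most $\zeta d^2$ walks of length three in $G$. Subgraphs inherit this property.

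**Lemma 3.** *Fix $\eta\in(0,1)$ and put $D=60/\eta^3$. There are $\zeta=\zeta(N,p)\to0$ and a family $\mathcal Q$ of edge sets, with $\log|\mathcal Q|=o(Nd\log L)$, such that the following holds. Every $x$ has a $(D,\zeta)$-sparse subgraph $G$ and a subset $Q\in\mathcal Q$ for which the expected number of exposed edges outside $G\cup Q$ is at most $(70\eta+o(1))Nd$.*

*Proof.* We remove three kinds of edges.

*1) Rarely exposed edges.* Let $\pi(e)$ be the probability that $e$ is exposed under $\Psi_1$ alone. Lemma 1 gives $\sum_e\pi(e)\le30Nd$ for large $N$. Under $\Psi_1\cup\Psi_2$, the edge is exposed with probability at most $\pi(e)^2$. Thus the edges with $\pi(e)\le\eta$ contribute at most $30\eta Nd$ to the expected count. Remove them. At most $30Nd/\eta$ edges remain.

*2) Edges on lines of high degree.* At most $\eta^2N$ lines now have degree above $Dd$. Apply Lemma 1 to the edges on these rows, and separately to the edges on these columns. Their contribution is at most $(40\eta+o(1))Nd$. Remove them, and call the remaining graph $G_1$.

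*3) Edges in many short cycles.* Choose $\zeta\to0$ so slowly that $\zeta\ge1/d$ and $\zeta^{-2}(N\log N+Nd)=o(Nd\log L)$. Call an edge of $G_1$ *crowded* if more than $\zeta d^2$ walks of length three in $G_1$ join its ends.

To each edge $(i,j)$ of $G_1$, associate the rectangle whose rows are the neighbors of $j$ and whose columns are the neighbors of $i$. Select each rectangle independently with probability $\zeta^{-2}p$. A crowded edge is left uncovered with probability at most $\mathrm e^{-1/\zeta}$. By Markov's inequality, some selection has at most $3\zeta^{-2}DL$ rectangles and leaves at most $3\mathrm e^{-1/\zeta}DNd=o(Nd)$ crowded edges uncovered.

Let $Q$ consist of the edges of $x$ in these rectangles. A rectangle and its contents are specified by $O(Dd\log N+D^2d^2)$ bits. Hence $Q$ is specified by $O(\zeta^{-2}(N\log N+Nd))$ bits, as required. Let $G$ be $G_1$ without its crowded edges. ∎

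### D. Proof of the Converse

The following proposition is proved in Sec. IV.

**Proposition 1.** *Fix $D\ge1$ and $\eta>0$, and let $\zeta\to0$. Uniformly over $(D,\zeta)$-sparse graphs, the probability that more than $(\kappa+\eta)Nd$ edges are exposed tends to zero.*

Fix a small $\eta>0$, and combine Proposition 1 with Lemmas 2 and 3 and Markov's inequality. With probability at least $1-70\sqrt\eta-o(1)$, the array $y$ is determined by three objects:

- a partition of the $2N$ lines;
- a member of $\mathcal Q$;
- at most $(\kappa+3\sqrt\eta)Nd$ further edges.

The first two take $o(Nd\log L)$ bits. The number of sets of at most $k$ cells is at most $(\mathrm eN^2/k)^k$, and $N^2/(Nd)=L$. So the third takes at most $(\kappa+3\sqrt\eta+o(1))Nd\log L$ bits. Applying (2) and letting $\eta\to0$ proves the upper bound in Theorem 1.

## IV. Density Evolution and the Number of Exposed Cells

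Let $G$ be $(D,\zeta)$-sparse, and write $u\sim v$ for adjacency in $G$. Let $W$ be its $2N\times2N$ adjacency matrix divided by $d$. Then
$$\|W\|\le D,\qquad (W^2)_{vv}\le D/d,\qquad (W^4)_{vv}\le D\zeta/d .$$
By the Cauchy–Schwarz inequality,
$$(W^k)_{uv}\le D^{k-2}\sqrt\zeta/d\qquad(k\ge3). \tag{3}$$

### A. An Auxiliary Inference Problem

Give the edges independent multiplicities $F_e\sim\mathrm{Poisson}(p)$, and let $e$ fail when $F_e\ge1$. This lowers the failure probability and can only increase the number of exposed edges. It therefore suffices to treat this model.

Fix $h\in(0,1)$, and give each line $v$ an independent number $g_v\sim\mathrm{Poisson}(h/d)$ of *ghosts*. Each of the $F_e$ failures on $e$ puts a *token* on both ends of $e$. Each ghost puts one token on its line. Let $\Delta_v$ be the number of tokens on $v$. Then $E\Delta_v\le(D+1)/d$.

The *token graph* of $\Delta$ joins two tokens when their lines are adjacent in $G$. Define
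$$Z(\Delta)=\sum_{\text{matchings of the token graph}}h^{\#\text{unmatched tokens}} .$$
A configuration $(F,g)$ corresponds to $\prod_v\Delta_v!/(\prod_eF_e!\prod_vg_v!)$ matchings. Since $p=d^{-2}$, it follows that
$$\Pr(\Delta)\propto d^{-\sum_v\Delta_v}\,Z(\Delta)\Big/\prod_v\Delta_v! . \tag{4}$$
Write $\Delta+v$ for the addition of one token on $v$. Summing (4) over $\Delta$ gives
$$E\,\frac{Z(\Delta+v)}{Z(\Delta)}=d\,E\Delta_v\le D+1. \tag{5}$$
For an edge $e=(m,n)$, put
$$U_e=\frac{Z(\Delta)}{Z(\Delta+m+n)}\in(0,1].$$
If $\Delta_m=\Delta_n=0$, then (4) shows that $U_e$ is the posterior probability of $F_e=1$ given the token vector $\Delta+m+n$.

The next lemma says that, for small $h$, most exposed edges have $U_e$ close to one.

**Lemma 4.** *Let $\delta\in(0,1)$. One can delete at most $\delta|G|$ edges so that, in the model on the remaining graph $G'$,*
$$\sum_{e\in G'}E\big[1\{e\text{ exposed}\}(1-U_e)\big]\le\left(\frac{2h}{\delta}\ln\frac{\mathrm e(D+1)}h+o(1)\right)Nd. \tag{6}$$

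*Proof.* We measure information in nats. Given $\Delta_v$, the variable $g_v$ is binomial with success probability $t=h/(dE\Delta_v)\ge h/(D+1)$. The binary entropy of $t$ is at most $t\ln(\mathrm e/t)$. Therefore
$$H(g\mid\Delta)\le\sum_vH(g_v\mid\Delta_v)\le H_0:=2Lh\ln\frac{\mathrm e(D+1)}h .$$

Expand $I(F;g\mid\Delta)\le H_0$ by the chain rule in a uniformly random edge order. One of the first $\lfloor\delta|G|\rfloor+1$ terms has expectation at most $H_0/(\delta|G|)$. Hence some edge set $\Pi$ with $|\Pi|\le\delta|G|$ satisfies
$$\sum_{e\notin\Pi}I(F_e;g\mid\Delta,F_\Pi)\le H_0/\delta .$$
Conditioning on $F_\Pi$ and subtracting its tokens gives exactly the model on $G'=G\setminus\Pi$. In that model, which we use from now on,
$$\sum_{e\in G'}I(F_e;g\mid\Delta)\le H_0/\delta. \tag{7}$$

Take a configuration $(F,g)$ in which $e=(m,n)$ is exposed and $\Delta_m=\Delta_n=0$. Add one failure on $e$, obtaining $(F^+,g)$. This multiplies the probability of the configuration by $p$.

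We claim that every nonnegative integer vector $F'$ with the same degree vector as $F^+$ has $F'_e\ge1$. Otherwise, orient the positive entries of $F'-F^+$ forward and the negative entries backward, with multiplicities. The resulting digraph is balanced, so the backward arc of $e$ lies on a directed cycle. The rest of this cycle is a path from $m$ to $n$ that avoids $e$ and whose backward arcs are failed edges. This is impossible, since $e$ is exposed.

At $(F^+,g)$, the event $F_e\ge1$ thus has posterior probability one given the tokens and the ghosts. Given the tokens alone, it has posterior probability $U_e$. The relative entropy between these two posteriors is $\ln(1/U_e)\ge1-U_e$. Consequently,
$$I(F_e;g\mid\Delta)\ge p\,E\big[1\{e\text{ exposed},\ \Delta_m=\Delta_n=0\}(1-U_e)\big].$$
Now use (7), together with $\Pr(\Delta_m+\Delta_n>0)\le2(D+1)/d$, $|G|\le DNd$ and $L/p=Nd$. ∎

### B. Tree Recursion and Density Evolution

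For each line $v$, define a random rooted tree whose nodes are labeled by lines and whose root has label $v$. Every node, with label $u$ say, independently receives the following children:

- for each $j\sim u$, a Poisson$(h/d)$ number of children labeled $j$;
- for each $j\sim u$ and $i\sim j$, a Poisson$(p)$ number of children labeled $j$, each of which carries one additional child labeled $i$, called its *mate*.

Consider the recursion
$$A(z)=h+\sum_{z'\text{ child of }z}\frac1{A(z')}. \tag{8}$$

**Lemma 5.** *Fix $D$ and $h$, and let $\zeta\to0$.*

1. *When (8) is started from the value $h$ at depth $r$, the root value converges almost surely as $r\to\infty$. The limit $A_v\in[h,\infty)$ satisfies (8).*
2. *The ratio $Z(\Delta+v)/Z(\Delta)$ can be coupled with $A_v$ so that their quotient tends to one in probability.*
3. *For an edge $e=(m,n)$, the variable $U_e$ can be coupled with independent copies of $A_m,A_n$ so that $U_e-1/(1+A_mA_n)\to0$ in probability. For all but $o((Nd)^2)$ pairs of edges, this can be done jointly with four independent copies.*

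*Parts 2 and 3 are uniform in the graph, the lines and the edges.*

The proof is in Appendix A.

Fix $\delta\in(0,1/2)$ and put
$$b=\frac{4(D+1)}\delta,\qquad s=\frac{2b}\delta\ln\frac1\delta,\qquad \alpha_v=1-E\,\mathrm e^{-sA_v}\in(0,1).$$
It is essential that $b$ and $s$ do not depend on $h$.

**Lemma 6 (DE inequality).** *For large $N$ and every line $v$,*
$$-\ln(1-\alpha_v)\ge(1-\delta)^2\,(W^2\alpha)_v. \tag{9}$$

*Proof.* A child labeled $j$ with mate $i$ has value $A_j+1/A_i$, where $A_j$ and $A_i$ are independent copies of the root values. It therefore contributes $A_i/(1+A_iA_j)$ to (8). The Laplace transform of a compound Poisson sum gives
$$-\ln(1-\alpha_v)\ge\sum_{j,i}W_{vj}W_{ji}\,E\left[1-\exp\Big(-\frac{sA_i}{1+A_iA_j}\Big)\right]. \tag{10}$$

By (5) and Lemma 5, $\Pr(A_j\le b)\ge1-\delta$ for large $N$. On this event we have
$$1-\exp\Big(-\frac{sA_i}{1+A_iA_j}\Big)\ge(1-\delta)\big(1-\mathrm e^{-sA_i}\big).$$
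If $A_i\le\delta/b$, this follows from $1/(1+A_iA_j)\ge1-\delta$ and concavity. If $A_i>\delta/b$, then $A_i/(1+A_iA_j)\ge\delta/(2b)$, so the left side is at least $1-\delta$. Substituting into (10) and using independence proves (9). ∎

### C. The Worst Case of the DE Inequality

The following deterministic inequality shows that a nonhomogeneous array cannot beat a homogeneous one.

**Lemma 7.** *Let $V$ be a symmetric nonnegative $k\times k$ matrix. Suppose that $\alpha\in(0,1)^k$ satisfies $(V^2\alpha)_u\le\alpha_u/(1-\alpha_u^2)^2$ for all $u$. Then*
$$\sum_{u,v}V_{uv}(1-\alpha_u\alpha_v)\le k .$$

*Proof.* Delete zero rows and the corresponding columns. Put $\beta=V\alpha>0$ and $\chi_u=1-\alpha_u^2$, and define
$$R_{uv}=\frac{\alpha_u\alpha_v/\beta_u^2+\chi_u^3\beta_v/\alpha_u}{\alpha_u/\beta_u+\chi_u}.$$
The hypothesis gives $\sum_vV_{uv}R_{uv}\le1$ for every $u$. By symmetry of $V$, it suffices to prove
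$$R_{uv}+R_{vu}\ge2(1-\alpha_u\alpha_v). \tag{11}$$

Set
$$a=\frac{\alpha_u}{\alpha_u+\alpha_v},\quad \bar a=1-a,\quad J=\frac{\alpha_v}{\beta_u},\quad J'=\frac{\alpha_u}{\beta_v},\quad \omega=aJ+\bar a\chi_u .$$
Then $R_{uv}=(aJ^2+\bar a\chi_u^3/J')/\omega$. The arithmetic–geometric mean inequality gives
$$J^2\ge2J\omega-\omega^2,\qquad \chi_u^3/J'\ge3\chi_u\omega-J'\omega-\omega^2 .$$
Hence $R_{uv}\ge aJ-\bar aJ'+2\bar a\chi_u$. Symmetrically, $R_{vu}\ge\bar aJ'-aJ+2a\chi_v$. Adding these and using $\bar a\chi_u+a\chi_v=1-\alpha_u\alpha_v$ proves (11). ∎

By (1), $-\ln(1-\theta)\le\kappa^2\theta/(1-\theta^2)^2$ for all $\theta\in(0,1)$. In view of (9), Lemma 7 applies to $V=(1-\delta)W/\kappa$ with $k=2N$. Each edge is counted twice, so
$$\sum_{(m,n)\in G}(1-\alpha_m\alpha_n)\le\frac{\kappa Nd}{1-\delta}. \tag{12}$$

### D. Proof of Proposition 1

Given $\delta$, define $s$ as above and put $\tau=\delta^2/(s^2+\delta^2)$. Next choose $h$ so small that
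$$\frac{2h}{\delta}\ln\frac{\mathrm e(D+1)}h\le\tau\delta^2 .$$
Pass to the graph $G'$ of Lemma 4, at a cost of at most $\delta DNd$ edges. Lemmas 5 and 6 and inequality (12) apply to $G'$.

Let $\varphi(u)=\max\{0,1-(1-u)/\tau\}$ on $[0,1]$. Then
$$1\{e\text{ exposed}\}\le\varphi(U_e)+1\{e\text{ exposed}\}\,\frac{1-U_e}\tau. \tag{13}$$
By (6) and Markov's inequality, the second terms in (13) sum to at most $\delta Nd$, with probability at least $1-\delta-o(1)$.

For the first terms, note that $\Pr(A_v\ge\delta/s)\ge\alpha_v-\delta$. Moreover, $\varphi(1/(1+A_mA_n))=0$ when $A_m,A_n\ge\delta/s$. Since $\varphi$ is Lipschitz and takes values in $[0,1]$, Lemma 5 gives
$$E\varphi(U_e)\le1-\alpha_m\alpha_n+2\delta+o(1),\qquad \mathrm{Var}\sum_{e\in G'}\varphi(U_e)=o((Nd)^2).$$

We now apply (12) and Chebyshev's inequality. With probability at least $1-\delta-o(1)$, the number of exposed edges of $G$ is at most
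$$\left(\frac{\kappa}{1-\delta}+3\delta D+2\delta\right)Nd .$$
Since $\delta$ is arbitrary, Proposition 1 follows. ∎

## V. Code Design and Numerical Values

### A. Achievability in Theorem 1

Fix $c>0$, and let $\theta(c)$ be the survival probability of a branching process with Poisson$(c^2)$ offspring. For $c>1$ it is the positive root of $c^2\theta=-\ln(1-\theta)$. We show that
$$\big(c\,(1-\theta(c)^2)-o(1)\big)Nd\log L$$
bits are achievable with vanishing error probability. Maximizing over $c$ gives (1).

Draw the codewords independently, with i.i.d. Bernoulli$(q)$ entries, where $q=c/L$. Fix an integer $\ell$. Call a row *heavy* if it reaches more than $\ell$ rows, counting itself, or more than $2c\ell d$ columns. Define heavy columns in the same way with all arcs reversed. Let $\theta_\ell$ be the probability that the branching process has more than $\ell$ individuals in total. Then $\theta_\ell\downarrow\theta(c)$.

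Explore from a given row as follows. Reveal its ones, reveal the failed edges in the newly reached columns, and continue from the rows of those edges. Stop after $\ell$ rows have been processed.

Only $O(d)=o(N)$ columns are touched, with probability tending to one. Each processed row therefore reaches $(c+o(1))d$ new columns. An unseen row has a failed edge in one of them with probability $(1+o(1))cd\cdot pq=(c^2+o(1))/N$. So the number of new rows converges in distribution to Poisson$(c^2)$.

The same holds when we explore from two distinct rows in succession. The explorations can interact only in two ways. A failed edge may be found in a row that was already seen. Or a processed row may have a further one in one of the boundedly many columns where a failed edge was already found. These events have probability $O(pd+q)=o(1)$.

Thus a given row is heavy with probability $\theta_\ell+o(1)$, and two given rows are both heavy with probability $\theta_\ell^2+o(1)$. By Chebyshev's inequality, the fraction of heavy rows converges in probability to $\theta_\ell$. The same is true for columns.

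Since $d\to\infty$, a Chernoff bound and a union bound over the $4^N$ rectangles show that, with probability tending to one, every rectangle $S\times S'$ contains $q|S||S'|+o(Nd)$ ones. Apply this to the whole array and to the rectangle of heavy rows and heavy columns. Given $\delta>0$, for large $\ell$ and with probability tending to one, at least
$$t=\big\lceil\big(c(1-\theta(c)^2)-\delta\big)Nd\big\rceil$$
ones of the stored array lie on a line that is not heavy.

Let $\Lambda(y)$ be the set of ones of $y$ that lie in a row or column of $y$ of weight at most $2c\ell d$. Then $|\Lambda(y)|\le4c\ell Nd$, and $\Lambda(y)$ contains the $t$ ones just found. The decoder outputs the unique codeword having at least $t$ ones in $\Lambda(y)$.

An independent codeword passes this test with probability at most $2^{4c\ell Nd}q^t$. The error probability therefore vanishes when
$$\log M\le t\log(1/q)-5c\ell Nd=\big(c(1-\theta(c)^2)-\delta-o(1)\big)Nd\log L .$$
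This completes the proof of Theorem 1. ∎

**Remark 1.** The argument uses only that the readback array lies entrywise between $x$ and the ideal $y$, and that it is independent of the other codewords. The same rate is thus achievable under any fixed read mechanism that detects every LRS cell and reads 0 whenever no directed path exists. It does not matter which SPs are strong enough to cause an error.

### B. Proof of Corollary 1

Theorem 1 and Remark 1 hold along every sequence with $p\to0$ and $\mu\to\infty$. Hence there are constants $p_0\le1/100$ and $\mu_0$ such that they give the claimed order whenever $p\le p_0$ and $\mu\ge\mu_0$.

For $\mu<\mu_0$, couple the failure set with a larger one of probability $\mu_0/N^2$. Remark 1 then gives $B=\Omega(N^2)$, and (2) gives $B=O(N^2)$.

For $p>p_0$, permutation matrices have no SPs, so $B\ge\log N!$. Conversely, apply Lemma 1 to a subset of the failures having probability $p_0$. The array $y$ is determined by the clusters and a set $T$ with $E|T|=O(N)$. Markov's inequality and (2) give $B=O(N\log N)$. ∎

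### C. The Optimal Density

The table lists the coefficient of $Nd\log L$ achieved in Sec. V-A when the LRS density is $q=c/(N\sqrt p)$.

| $c$ | 0.8 | 1 | 1.038 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $\theta(c)$ | 0 | 0 | 0.139 | 0.54 | 0.85 | 0.98 |
| $c(1-\theta(c)^2)$ | 0.8 | 1 | 1.018 | 0.85 | 0.41 | 0.08 |

Long chains of failures appear at $c=1$. The best density lies slightly above this threshold, where about $1.9\%$ of the cells are in both a heavy row and a heavy column. These values are asymptotic coefficients, not finite-length predictions.

## VI. Conclusion

For the ideal binary read with independent selector failures, we determined the capacity to first order when $N^{-2}\ll p\ll1$, and up to constant factors for every $p$. The limit is set by the percolation of long SPs, and no structured code improves on sparse random arrays to first order. At a fixed failure probability, the length-three model overestimates the capacity by a factor of order $N/\log N$. The leading constant for fixed $0<p<1$ remains open, as does a matching converse for analog reads with superposed SPs.

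## Appendix

### A. Proof of Lemma 5

*1) Decay of the boundary influence.* The number of children of a node is dominated by $1+\mathrm{Poisson}(D(D+1))$. So the expected number of nodes up to depth $r$ is at most $C^r$, with $C=C(D)$. Put $K=C'r/\ln r$ for a sufficiently large $C'=C'(D)$. By the Poisson tail bound, for large $r$ and with probability at least $1-\mathrm e^{-r}$, no node up to depth $r$ has more than $K$ children.

On this event, (8) preserves the interval $[h,h+K/h]$, and
$$\sum_{z'}\left|\frac{\partial\ln A(z)}{\partial\ln A(z')}\right|=1-\frac h{A(z)}\le1-\frac{h^2}{h^2+K}.$$
Any two assignments of values from this interval at depth $r$ therefore give root values whose logarithms differ by at most
$$\Big(1-\frac{h^2}{h^2+K}\Big)^r\ln\Big(1+\frac K{h^2}\Big). \tag{14}$$
For fixed $h$, the first factor decays as a positive power of $1/r$ and the second is $O(\ln r)$. Thus (14) tends to zero, uniformly in the graph. The Borel–Cantelli lemma gives part 1.

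*2) The recursion in the token graph.* For a finite graph $\mathcal G$ and a vertex $z$, let $A(\mathcal G,z)=Z(\mathcal G)/Z(\mathcal G-z)$, where $Z$ is the same matching sum as before. Splitting matchings according to the partner of $z$ gives
$$A(\mathcal G,z)=h+\sum_{z'\text{ adjacent to }z}\frac1{A(\mathcal G-z,z')}.$$
If the neighborhood of $z$ up to depth $r+1$ is a tree, this is (8) up to depth $r$. If no node has more than $K$ children, the boundary values lie in $[h,h+K/h]$.

Now add tokens on both ends of an edge $(m,n)$, and apply the recursion at the token on $m$. We obtain
$$\frac{Z(\Delta+m+n)}{Z(\Delta)}=1+A'_m\,\frac{Z(\Delta+n)}{Z(\Delta)},$$
where $A'_m$ is the recursion's value at that token with the term of the added token on $n$ omitted. By (14), it remains to couple the neighborhoods of the added tokens with independent trees, for each fixed $r$.

*3) Coupling.* Start from one added token, from the two added tokens of an edge, or from the four added tokens of two edges. Attach an independent tree to each of them. Call two nodes of depth at most $r+3$ a *bad pair* if their labels are adjacent in $G$, unless they are parent and child or the two roots of one edge.

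Process the nodes up to depth $r+1$ in breadth-first order. At a node labeled $u$, reveal all previously unrevealed ghosts and failures that put a token on a neighbor of $u$. Use the tree's Poisson variables for their values. If the tree has a point in a region that was already revealed, it has a bad pair. In the absence of bad pairs, the token neighborhoods therefore coincide with the trees.

We bound the expected number of bad pairs. A child labeled $j$ of a node labeled $u$ has intensity at most $(D+1)W_{uj}$. A child together with its mate $i$ has intensity $W_{uj}W_{ji}$. Hence the expected number of copies of a given labeled subtree is at most the product of the weights $(D+1)W_{uv}$ over its edges $uv$. Adjacency of the two final labels contributes one further factor, equal to the corresponding entry of $dW$. Only boundedly many subtree shapes are relevant.

Summing over labels gives three cases, with constants depending on $r$ and $D$.

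- A bad pair in one tree closes a walk of length $k\ge4$ at its last common ancestor. It contributes $O(d\max_v(W^k)_{vv})$, which is $o(1)$ by (3).
- A bad pair in the two trees of an edge $(m,n)$ contributes $O(d(W^k)_{mn})$ with $k\ge3$. This is also $o(1)$ by (3).
- A bad pair in trees rooted at ends $u,v$ of different edges contributes $O(d(W^k)_{uv})$ with $k\ge1$. Summed over all pairs of edges, this is $O(Nd\cdot d^2)=O((Nd)^2/L)$. It is therefore $o(1)$ for all but $o((Nd)^2)$ pairs.

Letting $N\to\infty$, and then $r\to\infty$ sufficiently slowly, proves parts 2 and 3. ∎

### B. Proof of Theorem 2

Associate with each edge $(i,j)$ the rectangle $\{m:x_{m,j}=1\}\times\{n:x_{i,n}=1\}$. In the truncated model, the ones of $y$ are the ones of $x$ together with the rectangles of the failed edges.

*1) Converse.* An edge $e=(m,n)$ lies in $t(e)=(xx^{\mathsf T}x)_{mn}$ rectangles. It is thus left uncovered by the rectangles of failed edges with probability at most $\mathrm e^{-pt(e)}$.

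Let $S_z=\{e\in x:t(e)\le z\}$, viewed also as a binary matrix. Its largest singular value is at least $|S_z|/N$. Therefore
$$(|S_z|/N)^4\le\mathrm{tr}\big((S_zS_z^{\mathsf T})^2\big)\le z|S_z|,$$
which gives $|S_z|\le(zN^4)^{1/3}$. The expected number of uncovered edges is consequently at most
$$\int_0^\infty p\,\mathrm e^{-pz}|S_z|\,dz\le\Gamma(4/3)\,N^2\mu^{-1/3}.$$
The expected number of failed edges is at most $\mu$, and a rectangle takes $2N$ bits. Markov's inequality and (2) give
$$B_3=O\big(N^2\mu^{-1/3}\log(1+\mu)+\mu N\big).$$
Together with $B_3=O(N^2)$, this proves the upper bound.

*2) Sparse codes.* Let $1\le\mu\le N$. Draw codewords with i.i.d. Bernoulli$(q)$ entries, where $\mu q^3=\varepsilon/32$. The expected number of covered edges is at most
$$qN^2(\mu q^3+2pNq+p)=qN^2(\varepsilon/32+o(1)).$$
With probability at least $1-\varepsilon/2$ for large $N$, there are at most $4\mu/\varepsilon$ failures and at least $qN^2/2$ uncovered edges.

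The decoder accepts a codeword if there are at most $4\mu/\varepsilon$ rectangles such that the ones of $y$ outside them number at least $qN^2/2$ and are all ones of that codeword. An independent codeword is accepted with probability at most $2^{8\mu N/\varepsilon}q^{qN^2/2}$. Hence, for constants $c_1,c_2>0$ depending on $\varepsilon$,
$$B_3\ge c_1N^2\mu^{-1/3}\log(1+\mu)-c_2\mu N. \tag{15}$$

*3) Reading through sneak paths.* Put $k=\lfloor N/2\rfloor$ and $w=\min\{k,\lfloor1/p\rfloor\}$. Choose $k$ data rows, $k$ relay rows, $k$ data columns and $k$ read columns. Fill the data block with uniformly random bits. Relay row $i$ has a one in read column $i$, and ones in the $w$ data columns $i,\dots,i+w-1$ modulo $k$. All other cells are zero.

On the data rows, read column $i$ of $y$ is the OR of those data columns in which relay row $i$ has a failed edge. Consider the $kw$ edges between relay rows and data columns. Let $X$ count the failed ones that share neither their row nor their column with another failed edge of this band. Each of them produces an exact copy of a different data column. Since $wp\le1$,
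$$EX=kwp(1-p)^{2w-2}\ge kwp/\mathrm e^2=\Omega(\min\{\mu,N\}).$$
Changing one selector changes $X$ by at most two. The Efron–Stein inequality therefore gives $\mathrm{Var}\,X\le4kwp$. If $\mu$ and $N$ exceed a constant $\mu_1(\varepsilon)$, then $X\ge t:=\lceil EX/2\rceil$ with probability at least $1-\varepsilon/2$.

The decoder accepts a codeword if at least $t$ of its data columns appear among the read columns. An independent codeword is accepted with probability at most $(k^22^{-k})^t$. Thus, for $\mu\ge\mu_1$,
$$B_3=\Omega(N\min\{\mu,N\}). \tag{16}$$

For $\mu<\mu_1$, (15) alone gives the required bound $\Omega(N^2)$. For $\mu>N$, (16) alone suffices. In the remaining range, a fixed convex combination of (15) and (16) gives the lower bound in Theorem 2. ∎
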